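# Alignment Ceilings for ReLU Layers That Carry Gaussian Signals

Claude

*Autonomous unpublished manuscript*

## Abstract

The Canonical Representation Hypothesis (CRH) asserts that the representations, weights and gradients of a trained layer become aligned. We ask how much alignment any choice of weights can provide. Consider a layer with $n$ nonnegative inputs, such as ReLU activations, whose output has correlation $\rho$ with a centered Gaussian vector of effective rank $d$. We prove that the Frobenius cosine $\alpha$ between the population second moment of the inputs and the weight Gram matrix obeys
$$\rho^2\alpha\le(1+o(1))\,\tau e^{-\tau^2/2},\qquad \tau=\min\{1,\ \log(en)/\sqrt d\},$$
as $d\to\infty$, for every depth, loss and training method. For isotropic signals, ReLU networks asymptotically attain this curve at every width $n\ge d^2$. Thus, when $\rho\to1$, alignment vanishes at polynomial width, and its ceiling at unlimited width is $e^{-1/2}$. Subtracting the mean leads to a second ceiling in a narrower setting. For one hidden layer of monotone Lipschitz units with Gaussian inputs and a scalar quadratic target of large stable rank, we find the optimal curve for the centered version of $\rho^2\alpha$. Its maximum is approximately $0.236$.

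## 1 Introduction

A trained layer comes with three natural matrices, built from its activations, its weights and its gradients. Ziyin, Chuang, Galanti and Poggio (2025) proposed that in most hidden layers these matrices become proportional, and named this the Canonical Representation Hypothesis. They derived it from stationarity and mean-field assumptions, without restricting the activation or the loss. They also explained that exact alignment can fail because the stationarity conditions compete, or because training is too short.

Both explanations concern training. They leave room for a stronger theorem in which suitable noise, regularization and overparameterization give nearly perfect alignment. This paper shows that for ReLU layers carrying high-dimensional Gaussian signals no such theorem exists, and computes the best alignment that can be reached.

The paper makes two contributions:

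1. A non-asymptotic bound on the backward alignment of any layer with nonnegative inputs whose output correlates with a Gaussian vector, with a construction that matches it asymptotically (Section 4).
2. A matching bound and construction for centered covariances, for one monotone hidden layer on Gaussian inputs with a scalar quadratic target (Section 5).

Section 2 reviews earlier work, Section 3 sets up the problem, and Section 6 draws consequences. All proofs are in Appendix A.

## 2 Related Works

Several negative results on alignment are known. Radhakrishnan et al. (2020) show that adjacent weight matrices in constrained linear networks generally cannot align while fitting the data. Boix-Adserà et al. (2025) construct a data distribution on which the minimizers of a quadratic network violate the neural feature ansatz. Closest in spirit, Theiss et al. (2026) study which representational geometries a one-hidden-layer network can have while its function stays fixed. They give a reference geometry with which no ReLU layer correlates positively. We know of no earlier optimal bound on a CRH alignment in terms of width and dimension.

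The effects of nonnegativity have a long history. LeCun et al. (1991) showed that a nonzero mean creates a large eigenvalue of the second moment. Jacot et al. (2022) describe ReLU representations through completely positive kernels. Sengupta et al. (2018) show that localized receptive fields optimize a nonnegative similarity-matching objective, and our optimal layers are localized too.

Our proofs pass through kernel–target alignment (Cristianini et al., 2001). They use the entropic proof of the level-one inequality (Talagrand, 1996; Impagliazzo et al., 2014) and the classical Mehler kernel. The first construction is a capped variant of positive random features (Choromanski et al., 2021).

## 3 Canonical Representations in Nonnegative Layers

Following Ziyin et al. (2025), write a layer as $h_b=Wh_a$ with $h_a\in\mathbb R^n$. A bias is represented by a coordinate of $h_a$ equal to $1$. Let $g_b$ and $g_a=W^\top g_b$ be the negative loss gradients with respect to $h_b$ and $h_a$. For $c\in\{a,b\}$, set
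$$H_c=\mathbb E[h_ch_c^\top],\quad G_c=\mathbb E[g_cg_c^\top],\quad Z_a=W^\top W,\quad Z_b=WW^\top .$$
The CRH states that $H_c\propto Z_c\propto G_c$, both backward ($c=a$) and forward ($c=b$). The relation $H_c\propto Z_c$ is the representation-weight alignment (RWA), and $H_c\propto G_c$ is the representation-gradient alignment (RGA).

Expectations are over the data distribution, as in online training. We assume finite second moments and that $h_b$ is not almost surely zero. Alignment and correlation are measured by
$$\alpha(X,Y)=\frac{\operatorname{Tr}(XY)}{\|X\|_F\|Y\|_F},\qquad \rho(u,y)=\frac{\mathbb E[u\cdot y]}{\sqrt{\mathbb E\|u\|^2\,\mathbb E\|y\|^2}} .$$

A layer is *nonnegative* if $h_a\ge0$ entrywise, as happens after a ReLU, sigmoid or softplus. Let $P$ be the orthogonal projection onto the row space of $W$. A nonzero symmetric matrix $X$ is *supported on $W$* if $X=PXP$. Examples are $Z_a$, a nonzero $G_a$, and their positive powers.

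Two elementary facts show that nonnegativity matters.

**Proposition 1.** *Consider a nonnegative layer.*

1. *(Collapse) If both RWA relations hold, then $h_a$ lies almost surely on a union of $\operatorname{rank}W$ mutually orthogonal rays.*
2. *(Symmetric outputs) If $h_b$ and $-h_b$ have the same law, then $\alpha(H_a,X)\le1/\sqrt2$ for every $X$ supported on $W$. Equality is possible.*

Part 1 applies the known structure of nonnegative idempotent matrices (Flor, 1969). The proposition raises three questions. What is the true ceiling in high dimension? How many neurons are needed to reach it? Does a ceiling remain once the mean is subtracted?

## 4 Nonnegativity Leads to an Alignment Ceiling

**Notation.** The effective rank of a covariance $\Sigma$ is $\operatorname{Tr}\Sigma/\|\Sigma\|_{\rm op}$. The stable rank of $X$ is $\|X\|_F^2/\|X\|_{\rm op}^2$. Logarithms are natural.

We first give the intuition, for a layer whose output is $y\sim\mathcal N(0,I_d)$.

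**Selectivity costs width.** A nonnegative neuron contributes a mean along with its signal. To make the signal $t$ times the mean, its second moment must be at least $e^{t^2/2}$ times its squared mean. The diagonal of $H_a$ then becomes too heavy unless $t^2\lesssim\log n$.

**Selectivity creates nonlinear energy.** Many such neurons with $t^2=\tau\sqrt d$ produce, at best, a kernel resembling $e^{\tau\xi}$, where $\xi=y\cdot y'/\sqrt d$ is nearly standard normal. The Hermite energy of $e^{\tau\xi}$ follows a Poisson law with mean $\tau^2$. The weights read only degree one, whose share is $\tau^2e^{-\tau^2}$.

The next theorem shows that no nonnegative representation does better. Define
$$\tau=\min\Big\{1,\frac{\log(en)}{\sqrt d}\Big\},\qquad \Gamma(n,d)=e^{1/(\sqrt d-2)}\,\tau e^{-\tau^2/2}.$$

**Theorem 1 (Alignment ceiling).** *Consider a nonnegative layer with $n\ge3$, and let $d\ge5$.*

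1. *(Gaussian signals) Let $y$ be a centered Gaussian vector whose covariance has effective rank $d$. For any joint law of $(h_a,y)$,*
$$\rho(h_b,y)^2\,\alpha(H_a,Z_a)\le\Gamma(n,d).$$
2. *(Gaussian outputs) If $h_b$ is itself a centered Gaussian vector, then $\alpha(H_a,X)\le\Gamma(n,d)$ for every $X\succeq0$ that is supported on $W$ and has stable rank $d$.*
3. *(Sharpness of part 1) Let $y=x\sim\mathcal N(0,I_d)$, where $x$ is the network input. For any widths $n=n(d)\ge d^2$, there are ReLU networks with two hidden layers, the second of width $n$, whose output layer satisfies, as $d\to\infty$,*
$$\rho(h_b,y)\to1,\qquad \alpha(H_a,Z_a)=(1+o(1))\,\tau e^{-\tau^2/2}.$$

**Remark.** In part 1, neither the input nor the activations need be Gaussian, and $h_a$ may come from a network of any depth. Part 2 with $X=G_a$ bounds the backward RGA for any loss, with $d$ the stable rank of $G_a$. In part 3, the width of the first hidden layer is unrestricted.

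## 5 Centering and Monotone Activations

The CRH and its derivation concern second moments, whereas the main experiments of Ziyin et al. (2025) subtract the mean. Let $\bar H_a=\operatorname{cov}(h_a,h_a)$. Theorem 1 does not extend to $\bar H_a$, because a ReLU with a large positive bias passes a Gaussian signal almost unchanged.

An obstruction returns when the layer has to compute something nonlinear. A monotone activation has a nonnegative derivative, so its linear component takes over the role of the mean. Define
$$\Psi(u)=e^{2u}-2e^{u/2}+1,\qquad \bar\Phi(\tau)=\frac{\tau^2}{2\sqrt{\Psi(\tau^2)}}\le\frac\tau2 .$$
The function $\bar\Phi$ increases up to a unique maximizer $\tau_*\approx0.79$, where it is approximately $0.236$.

**Theorem 2 (Centered ceiling).** *Let $x$ be a standard Gaussian vector, and let $(h_a)_i=\phi_i(w_i\cdot x)$ with unit vectors $w_i$ and nondecreasing Lipschitz functions $\phi_i$. Let $h_b$ be scalar and nonconstant. Let $\bar\rho$ be its ordinary correlation coefficient with $x^\top Ax$, where $A$ is symmetric with stable rank $d\ge5$.*

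1. *(Bound) For $n\ge21$ and $\tau=\min\{\tau_*,\log(en)/\sqrt d\}$,*
$$\bar\rho^{\,2}\,\alpha(\bar H_a,Z_a)\le\big(1+O(d^{-1/2})\big)\,\bar\Phi(\tau),$$
*with an absolute implied constant.*
2. *(Sharpness) Let $A=I_d$ and $n=\lceil e^{\tau_0\sqrt d}\rceil$ for a fixed $\tau_0>0$. There are layers of biased ReLU units for which the left side tends to $\bar\Phi(\min\{\tau_0,\tau_*\})$ as $d\to\infty$.*

Biases and weight norms are absorbed into $\phi_i$, so part 1 covers ReLU, leaky ReLU, sigmoid and tanh units. Since $h_b$ is scalar, $G_a$ and $\operatorname{cov}(g_a,g_a)$ are multiples of $Z_a$. When they are nonzero, the same bound therefore holds for the centered backward RGA. Part 2 concerns the product $\bar\rho^{\,2}\alpha$ and does not assert that $\bar\rho\to1$.

## 6 Insights

### 6.1 A Limit on Noise-Regularization Arguments

Theorem 1 of Ziyin et al. (2025) concludes that $Z_a+c_3H_a=c_4G_a$ with $c_3>0$. In a nonnegative layer with symmetric outputs, Proposition 1 places $H_a$ at an angle of at least $45^\circ$ from all matrices supported on $W$. Hence, for all weights and all $c_3,c_4>0$,
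$$\|Z_a+c_3H_a-c_4G_a\|_F\ge\|c_3H_a\|_F/\sqrt2 .$$
No assumption on the training dynamics can give this identity with a smaller relative error in such a layer.

### 6.2 Classification versus Regression

One-hot features with balanced classes and $W=I$ satisfy both RWA relations exactly. Gaussian regression behaves differently. If a nonnegative output layer fits a centered Gaussian target with relative squared error $\delta<1$, then $\rho^2\ge1-\delta$, and so
$$\alpha(H_a,Z_a)\le\Gamma(n,d)/(1-\delta).$$
For $d=4096$ and $n=4d$, we have $\Gamma<0.17$. Keeping both the explained variance and the alignment above a positive constant requires $e^{\Omega(\sqrt d)}$ neurons. Yet $2d$ ReLU neurons suffice to reproduce an input $y\sim\mathcal N(0,I_d)$ exactly.

## 7 Conclusion

The CRH can break for a reason that has nothing to do with training. For nonnegative layers carrying Gaussian signals, the optimal backward alignment follows an explicit curve in $\log n/\sqrt d$ and saturates at $e^{-1/2}$.

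The results have three limitations. Theorem 1 does not cover signed activations. Theorem 2 covers only one hidden layer with Gaussian preactivations and a quadratic target. Finally, the experiments of Ziyin et al. (2025) also normalize each sample and use the Pearson correlation of matrix entries, and we do not bound that statistic. Our results limit the hypothesis as stated and do not contradict those measurements.

## Appendix A: Theory and Proofs

Write $h=h_a$, $H=H_a$ and $Z=Z_a$. A prime on a random variable denotes an independent copy. We often use
$$\mathbb E(h\cdot h')^2=\|H\|_F^2,\qquad \operatorname{Tr}(HZ)=\mathbb E\|h_b\|^2,\qquad \operatorname{Tr}H\le\sqrt n\,\|H\|_F .$$

### A.1 Proof of Proposition 1

**(Part 1)** From $H\propto Z$ we get $H_b\propto Z_b^2$. The forward RWA then gives $Z_b^2\propto Z_b$. So the nonzero singular values of $W$ are equal, and $H\propto P$. In particular, $P$ is entrywise nonnegative.

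After permuting coordinates, split $P$ into irreducible diagonal blocks. Each nonzero block is a projection whose top eigenvalue is simple, by the Perron–Frobenius theorem, so it has rank one. Thus $P=\sum_ju_ju_j^\top$ for nonnegative unit vectors $u_j$ with disjoint supports.

Almost surely, $h=\sum_ja_ju_j$ with $a_j\ge0$. For $j\ne l$, we have $\mathbb E[a_ja_l]=u_j^\top Hu_l=0$. Hence at most one $a_j$ is nonzero, almost surely.

**(Part 2)** The vector $Ph=W^+h_b$ is symmetric in law, and therefore so is $U=h^\top Ph'$. Also $\mathbb EU^2=\|PHP\|_F^2$. Since $h\cdot h'\ge0$,
$$\|PHP\|_F^2\le\|PH\|_F^2=\mathbb E[(h\cdot h')U]\le\mathbb E[(h\cdot h')U_+]\le\|H\|_F\,\|PHP\|_F/\sqrt2 .$$
The claim follows from $\operatorname{Tr}(HX)\le\|PHP\|_F\|X\|_F$. Equality holds for $h=(y_+,(-y)_+)$, $W=(1,-1)$ and $X=Z$, where $y\sim\mathcal N(0,1)$. ∎

### A.2 Proof of Theorem 1

For $q\in[0,1)^k$, the Mehler kernel is
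$$M_q(z,z')=\prod_j(1-q_j^2)^{-1/2}\exp\frac{2q_jz_jz_j'-q_j^2(z_j^2+z_j'^2)}{2(1-q_j^2)} .$$
For fixed $z$, the function $M_q(z,\cdot)$ is the density of $\bigotimes_j\mathcal N(q_jz_j,1-q_j^2)$ relative to the standard Gaussian. For independent standard Gaussian vectors $x,x'$, we use the classical identities
$$\mathbb E_x[M_{\sqrt q}(z,x)M_{\sqrt q}(z',x)]=M_q(z,z'),\qquad \mathbb E\,M_q(x,x')^2=\prod_j(1-q_j^2)^{-1}.\tag{1}$$

The upper bounds rest on two lemmas. The first is elementary and may have appeared elsewhere.

**Lemma 1.** *Let $\nu$ be a probability measure on $\mathbb R^k$ with mean $\mu$, and let $D=\operatorname{diag}(q_j/(1+q_j))$. Then $\iint M_q\,d\nu\,d\nu\ge e^{\mu^\top D\mu}$.*

*Proof.* For any nonnegative $\sigma$-finite measure $\eta$, identity (1), Tonelli's theorem and Jensen's inequality give
$$\iint M_q\,d\eta\,d\eta=\mathbb E_x\Big(\int M_{\sqrt q}(z,x)\,d\eta(z)\Big)^2\ge\eta(\mathbb R^k)^2 .$$
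Expanding the exponent shows that
$$M_q(\mu+u,\mu+u')=e^{\mu^\top D\mu}\,e^{\mu^\top Du}\,e^{\mu^\top Du'}M_q(u,u').$$
Take $\eta$ to be the law of $u=z-\mu$ under $\nu$, weighted by $e^{\mu^\top Du}$. Its mass is at least $1$ by Jensen's inequality. ∎

**Lemma 2.** *Let $h\ge0$ take values in $\mathbb R^n$ with $n\ge3$. Let $z$ be a standard Gaussian vector on the same probability space, and put $C=\mathbb E[hz^\top]$. If $0\preceq B\preceq I$ and $\|B\|_F^2\le d$ with $d\ge5$, then*
$$\operatorname{Tr}(CBC^\top)\le\Gamma(n,d)\sqrt d\,\|H\|_F .$$

*Proof.* Rotate $z$ so that $B=\operatorname{diag}(b_j)$. Let $m_i=\mathbb Eh_i$, and omit from all sums the neurons with $m_i=0$. Let $\nu_i$ be the law of $z$ under the probability density $p_i=h_i/m_i$, and let $\mu_i$ be its mean. Put
$$S=\sum_im_i^2,\qquad \lambda=\frac1S\sum_im_i^2\,\mu_i^\top B\mu_i,\qquad N=\frac{\|H\|_F}S .$$
Since $\operatorname{Tr}(CBC^\top)=S\lambda$, we must show that $\lambda/(\sqrt dN)\le\Gamma(n,d)$.

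*Step 1: the width.* The entropy inequality $\mathbb E[pf]\le\mathbb E[p\log p]+\log\mathbb Ee^f$, with $f=\mu_i\cdot z$, gives
$$\|\mu_i\|^2/2\le\mathbb E[p_i\log p_i]\le\log\mathbb Ep_i^2 .$$
Thus $H_{ii}\ge m_i^2e^{\|\mu_i\|^2/2}$. Since $B\preceq I$, Jensen's inequality gives $\operatorname{Tr}H\ge Se^{\lambda/2}$. Therefore
$$N\ge e^{\lambda/2}/\sqrt n .\tag{2}$$

*Step 2: the nonlinear energy.* Let $s=\tau/\sqrt d<1/2$, and choose $q_j$ with $q_j/(1+q_j)=sb_j$. Lemma 1 and Jensen's inequality give
$$\mathbb E[(h\cdot h')M_q(z,z')]=\sum_im_i^2\iint M_q\,d\nu_i\,d\nu_i\ge Se^{s\lambda}.$$
We have $(1-q_j^2)^{-1}=1+s^2b_j^2/(1-2sb_j)$, so (1) gives $\mathbb EM_q^2\le e^{\tau^2/(1-2s)}$. By Cauchy–Schwarz,
$$N\ge\exp\Big(s\lambda-\frac{\tau^2}{2(1-2s)}\Big)\ge\exp\Big(s\lambda-\frac{\tau^2}2-\frac1{\sqrt d-2}\Big).\tag{3}$$

*Step 3: combining the bounds.* Let $\theta=\lambda/\sqrt d$, so that $s\lambda=\tau\theta$. The function $\theta e^{-\tau\theta}$ increases up to its maximum at $\theta=1/\tau\ge\tau$. If $\tau=1$ or $\theta\le\tau$, it is therefore at most $\tau e^{-\tau^2}$, and (3) gives $\theta/N\le\Gamma(n,d)$.

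Otherwise, $\lambda>\log(en)=\tau\sqrt d$, and $\log(en)\ge2$. Since $\lambda e^{-\lambda/2}$ decreases on $[2,\infty)$, (2) gives
$$\theta/N\le\sqrt{n/d}\;\lambda e^{-\lambda/2}\le\tau e^{-1/2}\le\Gamma(n,d).\qquad∎$$

We now prove the theorem.

**(Part 1)** Rescale $y$ so that its covariance has operator norm $1$. Enlarging the probability space if needed, write $y=Bz$ with $z$ standard Gaussian, $0\preceq B\preceq I$ and $\|B\|_F^2=d$. Two applications of Cauchy–Schwarz give
$$(\mathbb E[h_b\cdot y])^2=\big(\operatorname{Tr}(BWC)\big)^2\le\operatorname{Tr}(BWW^\top)\operatorname{Tr}(CBC^\top)\le\sqrt d\,\|Z\|_F\operatorname{Tr}(CBC^\top).$$
Hence, by Lemma 2,
$$\rho^2\alpha(H,Z)=\frac{(\mathbb E[h_b\cdot y])^2}{d\,\|H\|_F\|Z\|_F}\le\Gamma(n,d).$$

**(Part 2)** Write $h_b$ as a linear function of a standard Gaussian $z\in\mathbb R^k$ with $k\le n$. Then $Ph=W^+h_b$ is linear in $z$, so $Ph=PCz$.

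Scale $X$ to have eigenvalues $1=b_1\ge b_2\ge\cdots$, so that $\|X\|_F=\sqrt d$. Let $B$ have eigenvalues $b_1,\dots,b_k$ in an eigenbasis of $C^\top C$, ordered by decreasing eigenvalue. Von Neumann's trace inequality gives
$$\operatorname{Tr}(HX)=\operatorname{Tr}(XCC^\top)\le\operatorname{Tr}(CBC^\top),$$
and Lemma 2 applies.

**(Part 3)** Fix $\varepsilon\in(0,1)$, and set
$$\theta=(1-\varepsilon)\tau,\qquad t^2=\theta\sqrt d,\qquad \kappa=t^2/d,\qquad \Lambda=e^{(1+\varepsilon)t^2/2}.$$
Then $t\to\infty$, $\kappa^2d=\theta^2\le1$, and $\Lambda^2\le(en)^{1-\varepsilon^2}=o(n)$.

For a unit vector $w$, let $p_w(x)=M_{\sqrt\kappa}(\sqrt d\,w,x)$, with all parameters of the kernel equal. This is the density of $Q_w=\mathcal N(tw,(1-\kappa)I)$ relative to the standard Gaussian. Define $f_w=\min\{p_w,\Lambda\}$. Draw $w_1,\dots,w_n$ independently and uniformly from the unit sphere, and take
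$$h_i=f_{w_i}(x),\qquad W=\tfrac1n[w_1,\dots,w_n].$$

*Step 1: the signal.* Under $Q_w$, write $x=tw+\sqrt{1-\kappa}\,\xi$ with $\xi$ standard Gaussian. Then
$$\log p_w=-\tfrac d2\log(1-\kappa)+\tfrac{t^2}2+t\sqrt{1-\kappa}\;w\cdot\xi-\tfrac\kappa2\|\xi\|^2 .$$
This has mean $t^2/2+O(1)$ and variance at most $t^2+1$. Chebyshev's inequality gives $Q_w(p_w>\Lambda)\to0$. By Cauchy–Schwarz,
$$\big|\mathbb E[(p_w-f_w)\,w\cdot x]\big|\le\sqrt{(t^2+1)\,Q_w(p_w>\Lambda)}=o(t).$$
Therefore, for every draw of the $w_i$,
$$\mathbb E_x[h_b\cdot x]=(1+o(1))\,t.\tag{4}$$

*Step 2: pair correlations.* Let $\sigma=w\cdot w'$ and $\beta=t^2/(1-\kappa^2)$. By (1), $\mathbb E_x[p_wp_{w'}]=K(\sigma)=K_0e^{\beta\sigma}$, where
$$K_0=(1-\kappa^2)^{-d/2}e^{-\theta^2/(1-\kappa^2)}\le e^{-\theta^2/2}.$$
For independent uniform $w,w'$, the variable $\sigma$ is symmetric, and its even moments are at most those of $\mathcal N(0,1/d)$. Since $\beta^2/d=\theta^2+o(1)$, expanding in power series gives
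$$\mathbb EK(\sigma)^2\le(1+o(1))\,e^{\theta^2},\qquad \mathbb E[\sigma K(\sigma)]\le(1+o(1))\,t^2/d.\tag{5}$$

*Step 3: three norms.* Define the following functions of $w_1,\dots,w_n$:
$$X_1=\frac{\|H\|_F^2}{n^2e^{\theta^2}},\qquad X_2=n^2d\,\|Z\|_F^2,\qquad X_3=\frac d{t^2}\,\mathbb E_x\|h_b\|^2 .$$
We show that each has mean at most $1+o(1)$.

For $X_1$, combine (5) with $H_{ii}\le\Lambda$, $\Lambda^2=o(n)$ and $0\le H_{ij}\le K(w_i\cdot w_j)$.

For $X_2$, the identity $\mathbb E\sigma^2=1/d$ gives $\mathbb EX_2\le1+d/n$.

For $X_3$, fix $x$. Both $f_w(x)$ and $p_w(x)-f_w(x)$ are nondecreasing functions of $w\cdot x$. So $\mathbb E_w[wf_w(x)]$ and $\mathbb E_w[w(p_w-f_w)(x)]$ are nonnegative multiples of $x$. It follows that $\|\mathbb E_w[wf_w]\|\le\|\mathbb E_w[wp_w]\|$, and hence
$$\mathbb E\|h_b\|^2\le\Lambda/n+\mathbb E_x\|\mathbb E_w[wp_w]\|^2=o(1/d)+\mathbb E[\sigma K(\sigma)].$$
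Here we used $n\ge d^2$. Now apply (5).

*Step 4: choosing the weights.* We always have $X_2\ge1$, because $\operatorname{Tr}Z=1/n$ and $\operatorname{rank}Z\le d$. We always have $X_3\ge1-o(1)$, by (4) and Cauchy–Schwarz. With Step 3, this shows that $X_2,X_3\to1$ in probability.

By Markov's inequality, $X_1\le1+\varepsilon$ with probability at least $\varepsilon/(1+\varepsilon)-o(1)$. So there are draws with $X_1\le1+\varepsilon$ and $X_2,X_3\to1$. For these draws, (4) gives $\rho\to1$, and
$$\alpha(H,Z)=\theta e^{-\theta^2/2}\frac{X_3}{\sqrt{X_1X_2}}\ge(1-o(1))\frac{1-\varepsilon}{\sqrt{1+\varepsilon}}\,\tau e^{-\tau^2/2}.$$
Let $\varepsilon\to0$ sufficiently slowly. Part 1 supplies the matching upper bound.

*Step 5: realization by ReLUs.* One-hidden-layer networks with a bounded nonconstant activation are dense in $L^2$ of any finite measure (Hornik, 1991). The function $u_+-(u-1)_+$ is such an activation. So each $f_{w_i}$ can be approximated in $L^2$ by a one-hidden-layer ReLU network. Applying a second ReLU does not increase the error, since $f_{w_i}\ge0$. For fixed $W$, both $\rho$ and $\alpha$ are continuous in $h\in L^2$. ∎

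### A.3 Proof of Theorem 2

Write $\bar H=\bar H_a$, and let
$$\psi(u)=\frac{\Psi(u)}u=\sum_{j\ge1}\frac{2^j-2^{1-j}}{j!}u^{j-1},\qquad \chi(u)=\frac{e^{u/2}-1}u .$$
Both functions are increasing and convex on $[0,\infty)$, and $\psi\ge1$. The function $\psi(u)/u$ is strictly convex and diverges at $0$ and $\infty$. Hence $u/\psi(u)=4\bar\Phi(\sqrt u)^2$ increases up to a unique maximum at $\tau_*^2$ and then decreases. At $u=0.64$, direct evaluation gives $u\Psi'(u)>2\Psi(u)$ and $\Psi(u)<2$. So $\tau_*<0.8$ and $\Psi(\tau_*^2)<2$.

**Lemma 3.** *Let $\phi$ be nondecreasing, Lipschitz and nonconstant, with derivative $\dot\phi$, and let $\zeta\sim\mathcal N(0,1)$. Set $c=\mathbb E\dot\phi(\zeta)$, $\mu=\mathbb E[\zeta\dot\phi(\zeta)]/c$ and $F(b)=\mathbb E\phi(\zeta+b)-\mathbb E\phi(\zeta)$. Then*
$$F(b)^2\ge c^2e^{-b^2}\frac{(e^{b\mu}-1)^2}{\mu^2},\qquad \operatorname{Var}\phi(\zeta)\ge c^2\chi(\mu^2),$$
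*with the limiting values at $\mu=0$.*

*Proof.* We have $F(b)=\int_0^b\mathbb E[\dot\phi(\zeta)e^{u\zeta-u^2/2}]\,du$. Since $\dot\phi/c$ is a probability density relative to the Gaussian, Jensen's inequality bounds the integrand below by $ce^{u\mu-b^2/2}$. This gives the first claim.

Next, $F(b)=\operatorname{cov}(\phi(\zeta),e^{b\zeta-b^2/2})$, so $F(b)^2\le(e^{b^2}-1)\operatorname{Var}\phi$. For $\mu\ne0$, taking $b=\mu/2$ gives
$$\operatorname{Var}\phi\ge c^2(1+e^{-\mu^2/4})\,\chi(\mu^2).$$
For $\mu=0$, use $\operatorname{Var}\phi\ge(\mathbb E[\zeta\phi(\zeta)])^2=c^2$. ∎

**(Part 1)** Scale $A$ so that $\|A\|_{\rm op}=1$. Then $y=(x^\top Ax-\operatorname{Tr}A)/\sqrt{2d}$ has mean $0$ and variance $1$. Since $W$ is a row vector, Cauchy–Schwarz gives
$$\bar\rho^{\,2}\alpha(\bar H,Z)=\frac{\operatorname{cov}(Wh,y)^2}{\|W\|^2\|\bar H\|_F}\le R:=\frac{\sum_i\operatorname{cov}(h_i,y)^2}{\|\bar H\|_F}.\tag{6}$$

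Omit constant neurons, and let $c_i,\mu_i,F_i$ be as in Lemma 3. Let $r_i^2=w_i^\top|A|w_i\le1$, where $|A|=(A^2)^{1/2}$. Conditioning on $w_i\cdot x$ and integrating by parts gives
$$\operatorname{cov}(h_i,y)=c_i\mu_i\,w_i^\top Aw_i/\sqrt{2d}.$$
Put $S=\sum_ic_i^2r_i^2$. If $S=0$, then $R=0$. Otherwise, define $\lambda=S^{-1}\sum_i(c_i^2r_i^2)(\mu_i^2r_i^2)$. Since $|w_i^\top Aw_i|\le r_i^2$,
$$R\le\frac{S\lambda}{2d\,\|\bar H\|_F}.\tag{7}$$

*Case 1: $\tau<\tau_*$ and $\lambda>\tau\sqrt d$.* Here $\tau\sqrt d=\log(en)\ge4$. Lemma 3 and Jensen's inequality give
$$\sqrt n\,\|\bar H\|_F\ge\operatorname{Tr}\bar H\ge\sum_ic_i^2r_i^2\,\chi(\mu_i^2r_i^2)\ge S\chi(\lambda).$$
The function $\lambda^2/(e^{\lambda/2}-1)$ decreases on $[4,\infty)$. By (7) and $n\ge21$,
$$R\le\frac{\sqrt n\,\lambda^2}{2d\,(e^{\lambda/2}-1)}\le\frac{\tau^2}{2(\sqrt e-n^{-1/2})}\le\frac{\tau^2}{2\sqrt2}\le\bar\Phi(\tau).$$

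*Case 2: $\tau=\tau_*$ or $\lambda\le\tau\sqrt d$.* Let $s=\tau/\sqrt d<0.36$ and $a\sim\mathcal N(0,s|A|)$. Define
$$e_a(x)=e^{a\cdot x-\|a\|^2/2}-1,\qquad T(x,x')=\mathbb E_a[e_a(x)e_a(x')].$$
Then $\mathbb ET^2=\mathbb E(e^{a\cdot a'}-1)^2$. Also $\mathbb Ee^{j\,a\cdot a'}=\det(I-j^2s^2A^2)^{-1/2}$ for $j=1,2$. These quantities are finite, which justifies the exchanges of expectation here and below. Consequently,
$$\mathbb ET^2\le e^{2\tau^2/(1-4s^2)}-2e^{\tau^2/2}+1=(1+O(1/d))\,\Psi(\tau^2),\tag{8}$$
where the last step uses $\Psi(\tau^2)\ge\tau^2$.

Let $\bar h=h-\mathbb Eh$. Since $\mathbb E_x[\bar h_ie_a]=F_i(a\cdot w_i)$, Cauchy–Schwarz gives
$$\|\bar H\|_F\sqrt{\mathbb ET^2}\ge\mathbb E[(\bar h\cdot\bar h')\,T(x,x')]=\sum_i\mathbb E_aF_i(a\cdot w_i)^2 .$$
The variable $a\cdot w_i$ is centered Gaussian with variance $v_i=sr_i^2\le s$. Integrating the first bound of Lemma 3 gives
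$$\mathbb E_aF_i(a\cdot w_i)^2\ge\frac{c_i^2v_i}{(1+2v_i)^{3/2}}\,\psi\Big(\frac{\mu_i^2v_i}{1+2v_i}\Big).$$
Put $u=s\lambda/(1+2s)$. Since $\psi$ is increasing and convex, the sum over $i$ is at least $Ss(1+2s)^{-3/2}\psi(u)$. Substituting into (7) yields
$$R\le(1+2s)^{5/2}\,\frac{\sqrt{\mathbb ET^2}}{2\tau^2}\cdot\frac u{\psi(u)} .$$
In this case either $\tau=\tau_*$ or $u\le\tau^2\le\tau_*^2$. Hence $u/\psi(u)\le\tau^4/\Psi(\tau^2)$. Together with (8), this gives $R\le(1+O(d^{-1/2}))\bar\Phi(\tau)$.

**(Part 2)** Fix $0<\theta<\min\{\tau_0,\tau_*\}$, and let $t=(\theta\sqrt d)^{1/2}$. Take $h_i=(w_i\cdot x-t)_+$ with independent uniform unit vectors $w_i$, and $W=(1,\dots,1)$. In the notation of Lemma 3,
$$c=\Pr(\zeta>t)=e^{-(1+o(1))t^2/2},\qquad c\mu=\frac{e^{-t^2/2}}{\sqrt{2\pi}},\qquad \mu=(1+o(1))\,t .$$
All the covariances in (6) equal $c\mu/\sqrt{2d}$, so (6) is an equality.

Let $K(\sigma)$ be the covariance of two units whose weight vectors have inner product $\sigma$. Price's formula (Price, 1958) states that, for standard Gaussians $\zeta_1,\zeta_2$ with correlation $\sigma$,
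$$\partial_\sigma\mathbb E[f(\zeta_1)f(\zeta_2)]=\mathbb E[\dot f(\zeta_1)\dot f(\zeta_2)],$$
with derivatives understood as distributions. Thus $K(0)=0$, the slope of $K$ at $0$ is $c^2$, and its second derivative is the bivariate normal density at $(t,t)$. Taylor's formula gives
$$\frac{t^2K(\sigma)}{c^2}=t^2\sigma+t^2\mu^2\int_0^\sigma\frac{\sigma-v}{\sqrt{1-v^2}}\,e^{vt^2/(1+v)}\,dv .$$

Write $\sigma=\xi/\sqrt d$. The right side tends to $e^{\theta\xi}-1$, uniformly for $\xi$ in bounded sets. On the range of integration, $|\sigma-v|\le|\sigma|\sqrt{1-v^2}$ and $v/(1+v)\le|\sigma|$. So for large $d$ the right side is bounded in absolute value by $\theta|\xi|+2\theta^2\xi^2e^{\theta|\xi|}$.

For independent uniform unit vectors, $\xi=\sqrt d\,w\cdot w'$ is uniformly subgaussian and converges in law to $\mathcal N(0,1)$. Since $\mathbb E(e^{\theta\zeta}-1)^2=\Psi(\theta^2)$,
$$\mathbb EK(w\cdot w')^2=(1+o(1))\,c^4\,\Psi(\theta^2)/t^4 .$$

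Each diagonal entry of $\bar H$ is at most $\mathbb E(\zeta-t)_+^2\le c$. The diagonal therefore contributes at most $nc^2$ to $\|\bar H\|_F^2$. This is $o(n^2c^4/t^4)$, because $\theta<\tau_0$. Hence some draw of the weights satisfies
$$\|\bar H\|_F\le(1+o(1))\,nc^2\sqrt{\Psi(\theta^2)}/t^2 .$$
For this draw,
$$\bar\rho^{\,2}\alpha(\bar H,Z)=\frac{nc^2\mu^2}{2d\,\|\bar H\|_F}\ge(1-o(1))\,\bar\Phi(\theta).$$
Let $\theta$ increase sufficiently slowly to $\min\{\tau_0,\tau_*\}$. Part 1 gives the matching upper bound. ∎
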